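# Robustness and breakdown of logistic Gaussian process posteriors in density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ordinary posterior of a logistic Gaussian process prior on $[0,1]^d$, with smoothing parameter confined to a compact set, when an adversary may replace a fraction $\varepsilon$ of the observations. For every Matérn kernel and every true density, the limiting $L_1$ risk is at most $C\varepsilon$, with $C$ free of the density. A finite-sample oracle inequality gives the minimax rate $\varepsilon+n^{-\alpha/(2\alpha+d)}$ for bounded, possibly discontinuous log-densities of $L_1$-smoothness $\alpha$. This rate requires a prior tuned to $\alpha$, and either $d=1$, or $\alpha<1$, or a periodic kernel.

Product kernels with polynomially decaying spectral density, such as $\exp(-\sum|x_i-y_i|)$ with $d\geqslant2$, behave in the opposite way. At every continuous density, a contaminated fraction of larger order than $\log\log n/\log n$ drives the risk to its maximal value. Without contamination, finite entropy suffices for their $L_1$ consistency, and no integrability condition of order $o(t\log t)$ does.

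*Keywords:* Adversarial contamination; Matérn kernel; Oracle inequality; Posterior consistency; Product kernel

## 1. Introduction

The priors of Leonard (1978) and Lenk (1988) model a density as the normalized exponential of a Gaussian process. Tokdar and Ghosh (2007) proved posterior consistency at continuous and piecewise continuous densities for many covariance kernels, including products of univariate kernels. Rates for smooth log-densities were obtained by van der Vaart and van Zanten (2008, 2009). This theory, like recent work on mixtures (Bariletto and Walker, 2026), starts from the Kullback–Leibler (KL) support condition of Schwartz (1965). That condition can be destroyed by an arbitrarily small change in the sampling distribution, measured in the same $L_1$ distance in which consistency is stated.

It is not clear that the posterior survives such a change. Posteriors can be very fragile (Owhadi et al., 2015), and the general theory of misspecification is again expressed through KL divergence (Kleijn and van der Vaart, 2006). Baraud and Birgé (2020) obtained robustness by replacing the likelihood. Optimal rates under contamination are known for estimators built from tests or wavelets (Chen et al., 2016; Uppal et al., 2020). We know of no comparable published result for the ordinary posterior of a logistic Gaussian process.

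In this paper we show that the answer depends on the kernel, in a way that its support does not reveal. The kernels $\exp(-|x-y|)$ and $\exp(-\sum|x_i-y_i|)$ both give full support in the continuous functions. The first yields a posterior whose error is linear in the fraction of corrupted data. The second, when $d\geqslant2$, yields a posterior that a vanishing fraction of the data can make nearly singular to the truth.

Section 2 describes the priors. Section 3 shows that the posterior stays close to its mode for every data set. In Section 4, Theorems 4.1 and 4.3 give the oracle inequality and the universal risk bound for Matérn kernels. In Section 5, Theorems 5.1 and 5.2 give breakdown and inconsistency for product kernels. The pointwise estimate behind Section 4 is proved in the Appendix. Throughout, the prior on the smoothing parameter has compact support, and no adaptation to unknown smoothness is claimed.

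## 2. Logistic Gaussian process priors

Let $I=[0,1]^d$ and $f_w=e^w/\int_Ie^w$. Fix a continuous function $\mu$ on $I$, an amplitude $\tau>0$, and a distribution $H$ with compact support in $(0,\infty)^d$. The prior $\Pi$ is the law of $f_{\mu+W}$, where

$$W\mid\beta\sim GP(0,\tau^2\sigma_\beta),\qquad \sigma_\beta(x,y)=\sigma_0(\beta x,\beta y),\qquad\beta\sim H.$$

Products and quotients of vectors are coordinatewise. We write $\sigma_\beta(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}a_\beta(\omega)^{-1}d\omega$ and consider three cases.

**(M)** *Matérn kernels.* Here $a_\beta(\omega)=c_\beta(1+|\omega/\beta|^2)^s$, where $s=\nu+d/2$, $\nu>0$ and $c_\beta\propto\prod\beta_i$. The choice $\nu=1/2$ gives $\exp(-|x-y|)$.

**(M°)** *Periodic Matérn kernels.* With the same $a_\beta$, take instead $\sigma_\beta(x,y)=\sum_{\omega\in2\pi\mathbb Z^d}e^{i\omega\cdot(x-y)}/a_\beta(\omega)$.

**(P)** *Product kernels.* Here $d\geqslant2$ and $\sigma_0(x,y)=\prod\phi(x_i-y_i)$. The spectral density of $\phi$ lies between two positive multiples of $(1+|\omega|)^{-2s}$, for some $s>1/2$. Thus $a_\beta(\omega)\asymp\varpi(\omega)^{2s}$, where $\varpi(\omega)=\prod(1+|\omega_i|)$.

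Case (P) contains products of univariate Matérn kernels. It also contains the kernels $\exp(-\sum|x_i-y_i|^\gamma)$, $0<\gamma<2$, which are among the examples for Theorem 4.5 of Tokdar and Ghosh (2007).

The reproducing kernel Hilbert space $\mathbb H$ has norm $\|w\|_\beta=\tau^{-1}\|a_\beta(D)^{1/2}w\|_2$, where $a(D)$ denotes the Fourier multiplier with symbol $a$. Functions live on $\mathbb R^d$. In case (M°) they are periodic, and their norms are taken over one period. The dual norm of a signed measure $\eta$ is given by $\|\eta\|_*^2=\tau^2\iint\sigma_\beta\,d\eta\,d\eta$.

We write $K(f,g)=\int f\log(f/g)$ and $Pv=\int v\,dP$, and identify densities with measures. Constants implied by $\lesssim$ are always uniform over $\beta\in\operatorname{support}(H)$.

## 3. Basics of robustness

**Definition** (*contaminated risk*). Let $X_1,\ldots,X_n$ be independent with density $f_0$. Put

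$$R_n(f_0,\varepsilon)=E\sup_{\mathbf x}\int\|f-f_0\|_1\,\Pi(df\mid\mathbf x),$$

where the supremum is over all $\mathbf x\in I^n$ with $x_i\neq X_i$ for at most $\varepsilon n$ indices $i$.

The replacements may depend on the whole sample and may be tied. Always $R_n\leqslant2$, and $R_n(f_0,0)\to0$ is $L_1$ posterior consistency in probability. The risk also bounds the error of the Bayes estimate $\bar f_n=\int f\,\Pi(df\mid\mathbf x)$.

Let $P_n$ be the empirical measure of $\mathbf x$. Given $\beta$, let $\hat w$ maximize the strongly concave functional $nP_n\log f_{\mu+w}-\|w\|_\beta^2/2$ over $\mathbb H$, and put $\hat f=f_{\mu+\hat w}$. This is a penalized likelihood estimate of the kind studied by Leonard (1978), Silverman (1982) and Gu and Qiu (1993). It satisfies

$$\langle\hat w,v\rangle_\beta=n(P_n-\hat f)v,\qquad v\in\mathbb H.\tag{1}$$

**Theorem 3.1.** *For every $\mathbf x\in I^n$, every $\beta$ and every $\delta>0$,*

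$$\int K(\hat f,f)\,\Pi(df\mid\mathbf x,\beta)\leqslant\frac{\delta^2}2-\frac1n\log\Pr\Big(\sup_I|W|\leqslant\delta\,\Big|\,\beta\Big).$$

**Proof.** Put $V=W-\hat w$. By (1) and the Cameron–Martin formula, the prior law of $V$ has density proportional to $\exp\{-n(P_n-\hat f)V\}$ with respect to the law of $W$. The likelihood is proportional to $\exp\{nP_nV-n\log\int\hat fe^V\}$. The terms in $P_n$ cancel, so the posterior density of $V$ is $Z^{-1}e^{-nk(V)}$, where $Z$ is a normalizing constant and

$$k(V)=\log\int\hat fe^V-\int\hat fV=K(\hat f,f_{\mu+\hat w+V}).$$

Relative entropy is nonnegative, so the posterior mean of $nk(V)$ is at most $-\log Z$. Hoeffding's lemma gives $k(V)\leqslant\sup_I|V|^2/2$. Hence $Z\geqslant e^{-n\delta^2/2}\Pr(\sup_I|W|\leqslant\delta\mid\beta)$. □

**Remark.** The shift is related to the conjugacy property of Lenk (1988). The last step is the usual bound for a Gibbs measure, as in Zhang (2006).

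In cases (M) and (M°), define the bandwidth

$$h=(n\tau^2)^{-1/(2s)}.$$

The unit ball of $H^s(I)$ has sup-norm entropy $O(\delta^{-d/s})$. By Li and Linde (1999), this implies $-\log\Pr(\sup_I|W|\leqslant\tau\delta\mid\beta)\lesssim\delta^{-d/\nu}$ for $\delta\leqslant1$. Anderson's inequality makes the bound uniform in $\beta$. Theorem 3.1 at radius $\tau h^\nu$ and Pinsker's inequality now give, for $h\leqslant1$,

$$\int\|f-\hat f\|_1\,\Pi(df\mid\mathbf x,\beta)\lesssim(nh^d)^{-1/2}\qquad\text{for all }\mathbf x.\tag{2}$$

In case (P) with $\tau=1$, each centered ball has probability bounded away from zero uniformly in $\beta$. So the left side of (2) tends to zero uniformly in $\mathbf x$ and $\beta$.

In all three cases, functions in the unit ball of $\mathbb H$ are uniformly Hölder continuous. When $\tau=1$, (1) gives $\|\hat w\|_\beta\lesssim n$. Thus $\hat w$ oscillates by at most one on cubes of side $n^{-C}$. Since $\hat f$ integrates to one,

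$$\sup_I\log\hat f=O(\log n)\qquad\text{uniformly in }\mathbf x\text{ and }\beta.\tag{3}$$

## 4. Robustness of logistic Matérn priors

Let $\Delta_j$, $j\geqslant0$, be the usual Littlewood–Paley projections, and put

$$\Theta_h(w)=\sum_{j\geqslant0}\min\{1,(2^jh)^s\}\,\|\Delta_jw\|_1.$$

This plays the role of the $L_1$ bias of a kernel smoother with bandwidth $h$.

**Theorem 4.1.** *Assume* (M) *or* (M°). *For each $B_0$ there are $C,h_0>0$, depending only on $B_0$, $\sigma_0$ and $H$, with the following property. If $h\leqslant h_0$, then for every density $f_0$, every $\varepsilon\geqslant0$ and every measurable $w_0$ with $\|\mu\|_\infty+\|w_0\|_\infty\leqslant B_0$,*

$$R_n(f_0,\varepsilon)\leqslant C\big\{\varepsilon+\|f_0-f_{\mu+w_0}\|_1+\Theta_h(w_0)+(nh^d)^{-1/2}+e_h\big\}.$$

*The edge term $e_h$ is zero if $d=1$ or the kernel is periodic, and equals $h\log(1/h)$ otherwise.*

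Let $\mathscr F_\alpha$ be the set of densities $f_{\mu+w}$ with $\|w\|_\infty+\sup_j2^{j\alpha}\|\Delta_jw\|_1\leqslant B_0$. For $\alpha<s$, such $w$ satisfy $\Theta_h(w)\lesssim h^\alpha$. This gives the following rate.

**Corollary 4.2.** *Assume* (M) *or* (M°), *and let $0<\alpha<s$. Choose $\tau$ so that $h=n^{-1/(2\alpha+d)}$, which means $\tau=1$ when $\alpha=\nu$. If $d=1$, or $\alpha<1$, or the kernel is periodic, then for all $n$ and $\varepsilon$,*

$$\sup_{f_0\in\mathscr F_\alpha}R_n(f_0,\varepsilon)\lesssim\varepsilon+n^{-\alpha/(2\alpha+d)}.$$

**Remark.** The prior does not involve $\varepsilon$. The rate is minimax, because the standard lower bounds for Hölder densities under contamination apply (see Chen et al., 2016). For $\alpha\leqslant1$ the class allows piecewise Hölder log-densities with jumps across Lipschitz surfaces. Giordano (2023) obtained optimal total variation rates over related Besov classes, without contamination, by using Laplace priors.

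**Theorem 4.3.** *Assume* (M) *with $\tau=1$. There is a constant $C$, depending only on $\sigma_0$ and $H$, such that for every density $f_0$ and every $\varepsilon\geqslant0$,*

$$\limsup_{n\to\infty}R_n(f_0,\varepsilon)\leqslant C\varepsilon.$$

Here $f_0$ may vanish, be unbounded or have infinite entropy.

By (2), both theorems reduce to the $L_1$ stability of the nonlinear equation (1). For second-order equations, such stability follows from the maximum principle (Brezis and Strauss, 1973). Eggermont and LaRiccia (1999) likewise used a pointwise comparison for Good's estimator. No maximum principle is available when $s>1$, which includes every Matérn kernel with $d\geqslant2$. We use local energy estimates instead.

### Rescaling

Fix $\mathbf x$, $\beta$ and a reference function $w\in\mathbb H$. Put $g=f_{\mu+w}$ and $v=\hat w-w$. Then $\hat f=ge^u$, where $u=v-c$ for a constant $c$ with $|c|\leqslant\|v\|_\infty$. Consequently

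$$\|\hat f-g\|_1=2\int_Ig(1-e^u)_+\leqslant2\int_Ig\min(1,|u|).\tag{4}$$

Let $J\subset I$ be a cube of side $\ell$ on which $b\leqslant g/\gamma\leqslant1/b$, for some $b,\gamma>0$. Put $L=\lceil\ell\gamma^{1/(2s)}/h\rceil$ and assume $L\geqslant2$. Translate, and dilate by $L/\ell$, so that $J$ becomes $\Omega=[0,L]^d$.

We keep the names $u,v,w$ for the transported functions and write $G$ for the transported $g/\gamma$. Let $P$ be the image of $P_n|_J$, multiplied by $(L/\ell)^d/\gamma$. Equation (1) becomes

$$\Lambda^2v+\Lambda\xi=P-Ge^u\quad\text{in the interior of }\Omega,\qquad\xi=\Lambda w.\tag{5}$$

Here $\Lambda$ has symbol $c_1(\kappa^2+|\omega/\beta|^2)^{s/2}$, with $c_1\asymp1$ and $\kappa=\ell/L\leqslant1/L$. In what follows, implied constants may depend on $b$, but not on $\ell$ or $\gamma$.

A *cell* is a unit lattice cube. Faces are allotted so that the cells in $\Omega$ partition $\Omega$. For a cell $Q\subset\Omega$, put

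$$M_Q=\sup\Big\{\int_Q\varphi\,d(P-G):\|\varphi\|_{H^s(Q)}\leqslant1\Big\},$$

and put $M_Q=0$ for other cells. For a union $B$ of cells, let

$$m(B)=\sum_{Q\subset B}\big(M_Q+\|\xi\|_{L_2(Q)}\big).$$

Let $P_n^0$ be the empirical measure of the uncontaminated sample. Point masses are bounded functionals on $H^s(Q)$, so

$$\sum_QM_Q\lesssim\frac{(L/\ell)^d}\gamma\Big\{|P_n-P_n^0|(J)+\int_J|f_0-g|+Z_J\Big\},\qquad EZ_J\lesssim(L^d/n)^{1/2}.\tag{6}$$

Here $Z_J$ is the sum over cells of the dual norms of the image of $P_n^0-f_0$. It depends on neither $\beta$ nor the replacements. A cell of $f_0$-probability $p_Q$ contributes a norm with second moment $\lesssim p_Q/n$, so the bound on $EZ_J$ follows from the Cauchy–Schwarz inequality.

Fix a small $\lambda\in(0,1)$. A cell in $\Omega$ is *good* if $M_Q\leqslant\lambda$, and *bad* otherwise. Define $\Psi=u(e^u-1)$ on good cells, $\Psi=u_+(e^u-1)$ on bad cells, and $\Psi=0$ outside $\Omega$. The *energy* in $B$ is

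$$\mathcal E(B)=[u]_B^2+\int_B\Psi,$$

where $[\cdot]_B$ is the Sobolev–Slobodeckij seminorm of order $s$. The energy is superadditive in $B$.

We shall use the Poincaré inequality

$$\|U\|_{H^s(Q)}\lesssim[U]_Q+\int_F|U|,\tag{7}$$

valid for a fixed cube $Q$, uniformly over $F\subset Q$ with $|F|\geqslant2^{-d-1}|Q|$. Indeed, $U$ is within $C[U]_Q$ of a polynomial of degree less than $s$ (Dupont and Scott, 1980). The norm of such a polynomial is controlled by its integral over $F$, by the Remez inequality (Brudnyi and Ganzburg, 1973). The constants in the next two lemmas do not depend on $\lambda$.

**Lemma 4.4.** *Let $B\subset\Omega$ be a lattice cube. Let $0\leqslant\zeta\leqslant1$ be smooth, with derivatives up to order $\lceil s\rceil$ bounded by a fixed constant. With sums over the cells in $B$,*

$$\int_B\zeta u\,d(P-Ge^u)+b\int_B\zeta\Psi\lesssim\Big(\mathcal E(B)\sum_{\rm good}M_Q^2\Big)^{1/2}+\lambda\mathcal E(B)+\frac{1+\sup_Bu_+}\lambda\sum_{\rm bad}M_Q.$$

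**Proof.** On a good cell, $Gu(e^u-1)\geqslant b\Psi$. Its contribution is therefore at most $\int_Q\zeta u\,d(P-G)\lesssim M_Q\|u\|_{H^s(Q)}$. Since $|u|\lesssim\Psi^{1/2}+\Psi$ there, (7) gives $\|u\|_{H^s(Q)}\lesssim\mathcal E(Q)^{1/2}+\mathcal E(Q)$. Summing gives the first two terms.

On a bad cell, $b\Psi-Gue^u\leqslant1/b$. Also $\int_Q\zeta u\,dP\leqslant P(Q)\sup_Bu_+$, and $1+P(Q)\lesssim1+M_Q\lesssim M_Q/\lambda$. This gives the last term. □

For $z\in\mathbb Z^d$ and an integer $r\geqslant1$, write $B_r(z)=z+(-r,r)^d$.

**Lemma 4.5.** *Suppose good cells fill a proportion $1-\vartheta\geqslant2^{-d-1}$ of $B=B_r(z)$. Put $\mathcal E=\mathcal E(B)$ and $U(y)=r^{-\nu}u(z+ry)$ on $(-1,1)^d$. Then*

$$\|U\|_{H^s}\lesssim\mathcal E^{1/2}+r^{-d-\nu}\mathcal E,\qquad\|U\|_1\lesssim r^{-s}\mathcal E^{1/2}+r^{-d-\nu}\mathcal E+\vartheta\|U\|_{H^s},$$

*and $\sup_{B\cap\Omega}u\lesssim\log(2+r+\mathcal E)$.*

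**Proof.** Scaling gives $[U]=[u]_B$. If $F$ is the rescaled union of the good cells, then

$$\int_F|U|\lesssim r^{-d-\nu}(r^{d/2}\mathcal E^{1/2}+\mathcal E).$$

The first two claims follow from (7) and $\|U\|_\infty\lesssim\|U\|_{H^s}$.

By Sobolev embedding, $u$ is Hölder continuous on $B$ with a fixed exponent and constant $\lesssim r^\nu(1+\mathcal E)$. Suppose $u(x)=t\geqslant2$ at some $x\in B\cap\Omega$. Then $u\geqslant t-1$ on a subset of $B\cap\Omega$ of volume at least $(2+r+\mathcal E)^{-C}$. On this subset $\Psi\gtrsim e^t$, which proves the last claim. □

The next result is the key step. It shows that the influence of a disturbance on $u$ decays integrably with distance, however large the disturbance is. Fix $p\in(d,d+\nu)$, and let $t$ range over $1,2,4,\ldots$.

**Proposition 4.6.** *For every sufficiently small $\lambda$ there are $C$ and $L_0$ such that the following holds when $L\geqslant L_0$. Let $z\in\mathbb Z^d\cap\Omega$ be at sup-norm distance $\rho$ from $\partial\Omega$, and put*

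$$S(z)=\sum_tt^{-p}(1+\log t)\,m(B_t(z))+\sum_{\rho/2<t\leqslant L/2}t^{-p}\mathcal E(B_t(z))^{1/2}+L^{-p-\nu}\|v\|_\infty.$$

*If $m(B_t(z))\leqslant\lambda^2|B_t(z)|$ for all $t\leqslant L/2$, then $\min\{1,\sup_{B_1(z)}|u|\}\leqslant CS(z)$.*

The proof is in the Appendix. From now on $\lambda$ is fixed, small enough for this proposition and for absorbing the term $\lambda\mathcal E(B)$ in Lemma 4.4.

We now sum the estimate over $z$, first in case (M). Put $\mathcal M=m(\mathbb R^d)$ and

$$\mathcal E_0=\|\Lambda v\|_2^2+\int_\Omega\Psi+L^{-2\nu}\|v\|_\infty^2.$$

By the Hardy–Littlewood maximal inequality, the hypothesis fails at $O(\mathcal M)$ points $z$. Since $p>d$, the first term of $S(z)$ sums to $O(\mathcal M)$ and the third to $O(\mathcal E_0^{1/2})$.

For the second term, only $O(tL^{d-1})$ points have $\rho<2t$, and $\sum_z\mathcal E(B_t(z))\lesssim t^d\mathcal E_0$. By the Cauchy–Schwarz inequality, this term sums to at most a constant times $\sum_tt^{-p}(t^{d+1}L^{d-1}\mathcal E_0)^{1/2}$. As $p>(d+1)/2$,

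$$\int_\Omega\min(1,|u|)\lesssim\mathcal M+(L^{d-1}\mathcal E_0)^{1/2}.\tag{8}$$

In case (M°) we take $J=I$, extend $P$ and $G$ periodically, and compute $\mathcal M$ and $\mathcal E_0$ over one period. For each $z$, apply the proposition on a period cube for which $\rho=\lfloor L/2\rfloor$. The last two terms of $S(z)$ are then $O(L^{-p}\mathcal E_0^{1/2})$. So (8) holds with $L^{d-1}$ replaced by $1$.

**Proof of Theorem 4.1.** We may assume $\Theta_h(w_0)<\infty$. Take $J=I$, $\gamma=1$ and $w=\sum_{2^j\leqslant L}\Delta_jw_0$. Then $\|w\|_\infty\lesssim B_0$, so $b$ can be chosen to depend only on $B_0$ and $d$. Moreover,

$$\|g-f_{\mu+w_0}\|_1\lesssim\|w-w_0\|_1\leqslant\Theta_h(w_0).$$

Before dilation, $\xi$ equals $h^sa_\beta(D)^{1/2}w$. Apply Bernstein's inequality to each $\Delta_jw_0$. After dilation this gives $\|\xi\|_\infty\lesssim1$ and $\|\xi\|_1\lesssim L^d\Theta_h(w_0)$. The dilated $\xi$ has spectrum in a fixed ball, so it is reproduced by convolution with a fixed Schwartz function. Hence $\sum_Q\|\xi\|_{L_2(Q)}\lesssim\|\xi\|_1$. With (6), we obtain

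$$E\sup_{\mathbf x,\beta}L^{-d}\mathcal M\lesssim\varepsilon+\|f_0-f_{\mu+w_0}\|_1+\Theta_h(w_0)+(nh^d)^{-1/2}.\tag{9}$$

By (2) and (9), it remains to prove the deterministic bound

$$\|\hat f-g\|_1\lesssim L^{-d}\mathcal M+e_h.\tag{10}$$

We may suppose $\mathcal M\leqslant c_0L^d$ for a small constant $c_0$, since (10) is otherwise trivial.

Test (1) with $v$. The measures $P$ and $Ge^u$ have the same mass, so

$$\|\Lambda v\|_2^2+\int\xi\,\Lambda v=\int_\Omega u\,d(P-Ge^u).$$

Since $\kappa=1/L$, Sobolev's inequality gives $L^{-2\nu}\|v\|_\infty^2\lesssim\|\Lambda v\|_2^2$. Apply Lemma 4.4 with $\zeta=1$ and absorb the terms containing the energy. This yields

$$\mathcal E_0\lesssim\|\xi\|_2^2+\sum_{\rm good}M_Q^2+\Big(1+\sup_\Omega u_+\Big)\sum_{\rm bad}M_Q.$$

The first two terms are $O(\min\{\mathcal M,\mathcal M^2\})$. The third vanishes unless $\mathcal M>\lambda$.

In that case put $r=\lceil(2\mathcal M/\lambda)^{1/d}\rceil$, so that $r\leqslant L/2$. There are at most $r^d/2$ bad cells, while $|B_r(z)\cap\Omega|\geqslant r^d$ for every lattice point $z\in\Omega$. Lemma 4.5 therefore gives $\sup_\Omega u\lesssim\log(2+\mathcal M+\mathcal E_0)$. Solving for $\mathcal E_0$, we find in both cases that

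$$\mathcal E_0\lesssim\mathcal M\log(1+\mathcal M).$$

If $d=1$ or the kernel is periodic, the right side of (8) is now $O(\mathcal M)$. Otherwise it is $O(\mathcal M+L^{d-1}\log L)$. By (4), this proves (10). □

**Proof of Theorem 4.3.** Fix $\delta>0$, and choose $w\in C_c^\infty(\mathbb R^d)$ with $\|f_0-g\|_1\leqslant\delta$. Since $g$ is continuous and positive, $I$ can be divided into finitely many congruent cubes $J$ on which $\gamma_J\leqslant g\leqslant2\gamma_J$. Rescale each with $\gamma=\gamma_J$ and $b=1/2$. The constants in (6) and (8) then depend only on $\sigma_0$ and $H$. The symbols $O$ and $o$ below may depend on $w$, $\mu$ and the partition, but are uniform in $\mathbf x$ and $\beta$.

Comparing $\hat w$ with $0$ gives $\|\hat w\|_\beta^2/(2n)\leqslant P_n\log\hat f+O(1)$. Together with (3), this shows that, before dilation,

$$n^{-1}\|v\|_\beta^2+\sup_Iu_++\int_I|u|\,d(P_n+\hat f)=O(\log n).$$

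After dilation, the quantities $\|\Lambda v\|_2^2$, $L^{-2\nu}\|v\|_\infty^2$ and $\int_\Omega|u|\,d(P+Ge^u)$ are thus $O(L^d\log n)$. Also $\sum M_Q=O(L^d)$. Lemma 4.4 with $\zeta=1$ then gives $\int\Psi=O(L^d\log n)$. So the last term of (8) is $o(L^d)$.

Since $a_\beta(D)^{1/2}w$ is a Schwartz function, $\sum_Q\|\xi\|_{L_2(Q)}=O(L^dn^{-1/2})$. Returning to the original variables in (6) and (8),

$$\int_Jg\min(1,|u|)\leqslant C\Big\{|P_n-P_n^0|(J)+\int_J|f_0-g|+Z_J\Big\}+o(1).$$

Each point lies in at most $2^d$ of the cubes, and $EZ_J\to0$. Summing over $J$ and using (2) and (4) gives $\limsup R_n(f_0,\varepsilon)\leqslant C'(\varepsilon+\delta)$, with $C'$ depending only on $\sigma_0$ and $H$. Let $\delta\to0$. □

**Remark.** We do not know whether $e_h$ can be removed for the stationary kernel when $d\geqslant2$. It is the only reason for the restriction $\alpha<1$ in Corollary 4.2.

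## 5. Breakdown and inconsistency with product kernels

Assume (P) and $\tau=1$ throughout this section. The norms $\|\cdot\|_\beta$ are uniformly equivalent, so we drop the subscript in asymptotic statements. Since $\mathbb H$ contains $C_c^\infty$, the process has full support in $C(I)$, and every density lies in the $L_1$ support of $\Pi$.

**Theorem 5.1.**

(a) *If $f_0$ is continuous and $\varepsilon_n\log n/\log\log n\to\infty$, then $R_n(f_0,\varepsilon_n)\to2$. For every density $f_0$ and every fixed $\varepsilon>0$, $R_n(f_0,\varepsilon)\to2$.*

(b) *Suppose $\int f_0\log f_0<\infty$, and add $o(n/\log n)$ arbitrary points to a sample of size $n$ from $f_0$. Then the expected posterior $L_1$ error tends to zero.*

**Theorem 5.2.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, with $\Phi(t)=o(t\log t)$ as $t\to\infty$. There is a density $f_0$ with $\int\Phi(f_0)<\infty$ such that, for uncontaminated observations from $f_0$,*

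$$\limsup_{n\to\infty}\|\bar f_n-f_0\|_1=2\qquad\text{almost surely}.$$

*Such densities are $L_1$-dense among all densities.*

The proofs construct a small perturbation of a density that the prior cannot distinguish from a large one. We first show that the posterior then follows the large perturbation.

**Lemma 5.3.** *Let $p_n,q_n$ be densities that vanish where $f_0$ does and converge weakly to $f_0$. Suppose that, for some $w_n\in\mathbb H$,*

$$n\|p_n-q_n\|_*^2\to0,\qquad\|w_n\|^2=o(n),\qquad\sup_I|w_n|=O(\log n),\qquad\limsup K(q_n,f_{\mu+w_n})\leqslant\eta.$$

*If the data consist of $n$ independent draws from $p_n$ and $o(n/\log n)$ arbitrary points, then*

$$\limsup E\int\|f-q_n\|_1\,\Pi(df\mid\text{data})\leqslant\sqrt{2\eta}.$$

**Proof.** Let $P_n^0$ be the empirical measure of the $n$ draws, and put $g_n=f_{\mu+w_n}$. Optimality of $\hat w$ and (3) give

$$P_n^0\log(\hat f/g_n)\geqslant(\|\hat w\|_\beta^2-\|w_n\|_\beta^2)/(2n)-o(1).$$

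For any density $q$ of finite entropy, it follows that

$$\begin{aligned}K(q,\hat f)-K(q,g_n)&=(P_n^0-q)(\hat w-w_n)-P_n^0\log(\hat f/g_n)\\&\leqslant n\|P_n^0-q\|_*^2+\|w_n\|_\beta^2/n+o(1).\end{aligned}\tag{11}$$

Fix $\delta>0$. Partition $I$ into cubes $A$ so small that $\|\delta_x-\delta_y\|_*\leqslant\delta$ for $x,y$ in the same cube, and discard those with $f_0(A)=0$. On each remaining cube put

$$q=q_n\{1+(P_n^0-p_n)(A)/q_n(A)\}.$$

Then $q/q_n=1+O_P(n^{-1/2})$ uniformly. So $q$ is a density with probability tending to one, and $K(q,g_n)\leqslant\eta+o_P(1)$.

Furthermore, $P_n^0-q-(p_n-q_n)$ is the centered average of the independent measures $\delta_{X_i}-q_n(\cdot\mid A_i)$, where $A_i$ is the cube containing $X_i$. Its expected squared dual norm is $\lesssim\delta^2/n$. By (11) and Pinsker's inequality,

$$\limsup E\sup_\beta\|\hat f-q_n\|_1\leqslant(2\eta+C\delta^2)^{1/2}.$$

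Apply Theorem 3.1 and let $\delta\to0$. □

The perturbation comes from coin tossing. A rare sequence consisting only of heads has the same short-range statistics as a Markov chain that slightly prolongs every long run of heads.

**Lemma 5.4.** *For integers $T\geqslant1$ and $\ell\geqslant2$, put $N=T2^\ell$. There are trigonometric polynomials $p,q,w$ on $(\mathbb R/\mathbb Z)^N$, of degree at most $N^3$ in each variable, with the following properties.*

(i) *Both $p$ and $q$ are densities, and $1-T/N\leqslant p\leqslant2^N$. Their marginals on any $m$ coordinates are bounded by $2^m$. Their marginals on any $\ell$ consecutive coordinates agree.*

(ii) *The function $w$ is a sum of functions of $\ell$ consecutive coordinates. It satisfies $e^w\leqslant q$, $|w|\lesssim N$, $\int|w|\lesssim T$ and $\int q(\log q-w)\lesssim N^{-1}\log N$.*

(iii) $\int\min(q,1)\lesssim1/T$.

**Proof.** Give $\{0,1\}^N$ the uniform measure and put $\varepsilon=2^{-\ell}=T/N$. The density $p_0=1-\varepsilon+\varepsilon2^N1\{\text{all ones}\}$ has marginal $\pi_k=1-\varepsilon+\varepsilon2^k1\{\text{all ones}\}$ on any $k$ bits. Define

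$$q_0(y)=\pi_\ell(y_1,\ldots,y_\ell)\prod_{j=\ell+1}^Nr_j,\qquad r_j=\frac{\pi_\ell(y_{j-\ell+1},\ldots,y_j)}{\pi_{\ell-1}(y_{j-\ell+1},\ldots,y_{j-1})}.$$

This is the density of a Markov chain with marginal $\pi_\ell$ on every $\ell$ consecutive bits.

We have $r_j=1$ unless the $\ell-1$ bits before $y_j$ are all ones. In that case $r_j=1\pm1/(3-2\varepsilon)$, according to the value of $y_j$. Let $Z$ count these indices $j$, so that $|\log q_0|\lesssim1+Z$. Under the uniform measure,

$$T\leqslant EZ\leqslant2T,\qquad\operatorname{Var}Z\leqslant\Big(1+2\sum_{k\geqslant1}2^{-k}\Big)EZ=3EZ.$$

At each counted index, the conditional mean of $\sqrt{r_j}$ is at most an absolute constant $\vartheta<1$. Successive conditioning gives $E(\sqrt{q_0}\,\vartheta^{-Z})\leqslant1$. Hence

$$E\min(q_0,1)\leqslant\Pr(Z<T/2)+\vartheta^{T/2}\lesssim1/T.$$

Now regard the bits as indicators of half circles. Let $F$ be the product Fejér kernel of degree $N^3$, and put $p=F*p_0$, $q=F*q_0$ and $w=F*\log q_0$. Convolution preserves (i), the additive structure of $\log q_0$ and its bounds. Jensen's inequality gives $e^w\leqslant q$ and $\int q\log q\leqslant\int q_0\log q_0$.

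The density $q_0$ is a mixture of products of uniform densities on half circles. Convolution changes each factor by $O(N^{-3}\log N)$ in $L_1$. Thus $\|q-q_0\|_1\lesssim N^{-2}\log N$, which gives (iii). Finally,

$$\int q(\log q-w)\leqslant\int(q_0-F*F*q_0)\log q_0\lesssim N^{-1}\log N.\qquad\square$$

**Proposition 5.5.** *Let $f_0$ be a continuous density and $\eta>0$. There are integers $N\asymp\log n/\log\log n$ and continuous densities $p_n$ such that*

$$\|p_n-f_0\|_1=O(1/N),\qquad\|p_n\|_\infty=O(2^N),\qquad\liminf E_{p_n}\|\bar f_n-f_0\|_1\geqslant2-\eta.$$

**Proof.** Fix $T$ and $\delta>0$. Choose $g\in C_c^\infty((0,1)^d)$ with $0\leqslant g\leqslant f_0$ and $\int(f_0-g)\leqslant\delta$.

With $N=T2^\ell$, let $\ell$ be the largest integer for which $n^{1/\{s(2N+2\ell+1)\}}\geqslant N^{20}$. Let $\Gamma$ be the integer part of the left side. Then

$$N\asymp\log n/\log\log n,\qquad\Gamma\geqslant N^{20},\qquad n\asymp\Gamma^{s(2N+2\ell+1)}.$$

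Take $p,q,w$ from Lemma 5.4, and define $\theta:\mathbb R^d\to(\mathbb R/\mathbb Z)^N$ by

$$\theta_j(x)=\Gamma^jx_1+\Gamma^{N+1-j}x_2+U_j.$$

If the shift $U$ is uniform, so is $\theta(x)$ for each $x$. By Markov's inequality we can therefore fix $U$ such that

$$\int f_0\min(q\circ\theta,1)\lesssim\frac1T,\qquad\int(f_0-g)|w\circ\theta|\lesssim T\delta,\qquad\int_I\{q(\log q-w)\}\circ\theta=o(1),\tag{12}$$

with absolute constants in the first two bounds.

*Frequencies.* A character $k\in\mathbb Z^N$ with $\max|k_j|\leqslant N^3$ is carried by $\theta$ to a frequency $\omega(k)\in2\pi\Gamma\mathbb Z^d$. Distinct characters give distinct frequencies. Suppose the first and last nonzero entries of $k$ have indices $i$ and $j$, and call $m=j-i+1$ its span. The leading terms of the two nonzero coordinates of $\omega(k)$ are $2\pi k_j\Gamma^j$ and $2\pi k_i\Gamma^{N+1-i}$. Hence

$$\Gamma^{N+m}\lesssim\varpi(\omega(k))\lesssim N^6\Gamma^{N+m}.\tag{13}$$

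This is where the product form of the kernel enters: up to the factor $N^6$, the cost of a character depends only on its span.

Let $\zeta\in C_c^\infty(\mathbb R^d)$, and let $F$ be a polynomial in these characters with coefficients $F_k$. Then

$$\|\zeta\,F\circ\theta\|^2\leqslant C_\zeta\sum|F_k|^2\varpi(\omega(k))^{2s},\qquad\|\zeta\,F\circ\theta\|_*^2\leqslant C_\zeta\sum|F_k|^2\varpi(\omega(k))^{-2s}.\tag{14}$$

To see this, apply the Cauchy–Schwarz inequality to the Fourier transform, with weights $|\hat\zeta(\omega-\omega(k))|$. These weights have bounded sum. Then use $\varpi(\omega+\omega')\leqslant\varpi(\omega)\varpi(\omega')$.

Take $\zeta=1$ on $I$. Only spans at most $\ell$ occur in $w$, so (13) and (14) give

$$\|\zeta\,w\circ\theta\|^2\lesssim N^{2+12s}\Gamma^{2s(N+\ell)}\lesssim nN^{2-8s}=o(n).$$

Only spans greater than $\ell$ occur in $p-q$. By Parseval's identity and Lemma 5.4(i), its squared coefficients of span $m$ sum to $O(N2^m)$. Therefore

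$$n\|g\,(p-q)\circ\theta\|_*^2\leqslant C_g\,nN\sum_{m>\ell}2^m\Gamma^{-2s(N+m)}=O(N^2\Gamma^{-s})=o(1).$$

*The two densities.* Let $p_n$ and $q_n$ be the normalizations of

$$f_0-g+g\,p\circ\theta\qquad\text{and}\qquad f_0-g+g\,q\circ\theta.$$

Both normalizing constants are $1+O(1/n)$. Indeed, the coefficients of $p$ and $q$ are bounded by one, all nonzero frequencies have length $\gtrsim\Gamma^{N/2}$, and $\hat g$ decays faster than any power. In particular, $n\|p_n-q_n\|_*^2\to0$.

The functions $p\circ\theta$ and $q\circ\theta$ are nonnegative, have mean one, and have period $1/\Gamma$ in each coordinate. So $p_n$ and $q_n$ converge weakly to $f_0$. The two stated bounds on $p_n$ follow from $1-T/N\leqslant p\leqslant2^N$. On the other hand, (12) gives

$$\|q_n-f_0\|_1\geqslant2-2\delta-C/T-o(1).$$

*The KL bound.* Choose $w_0\in C_c^\infty$ with $|\mu+w_0-\log(f_0+\delta)|\leqslant\delta$ on $I$, and put $w_n=w_0+\zeta\,w\circ\theta$. Then $\|w_n\|^2=o(n)$ and $\sup_I|w_n|=O(N)$. Since $e^w\leqslant q$, we have $\int_I(f_0+\delta)e^{w\circ\theta}\leqslant1+\delta+o(1)$. Consequently

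$$f_{\mu+w_n}\geqslant e^{-3\delta-o(1)}f_0e^{w\circ\theta}.$$

The log-sum inequality and (12) now give

$$K(q_n,f_{\mu+w_n})\leqslant3\delta+\int(f_0-g)|w\circ\theta|+\int g\,\{q(\log q-w)\}\circ\theta+o(1)\leqslant CT\delta+o(1).$$

Lemma 5.3 applies, and yields

$$\liminf E_{p_n}\|\bar f_n-f_0\|_1\geqslant2-2\delta-C/T-C\sqrt{T\delta}$$

with an absolute constant $C$. Choose $T$ large and then $\delta$ small. □

**Proof of Theorem 5.1.** (a) Couple a sample from $f_0$ optimally, coordinate by coordinate, with a sample from the density $p_n$ of Proposition 5.5. The expected fraction of differing coordinates is $O(1/N)=o(\varepsilon_n)$. By Markov's inequality, the second sample is an allowed contamination with probability tending to one. Hence $\liminf R_n(f_0,\varepsilon_n)\geqslant2-\eta$ for every $\eta>0$.

For general $f_0$ and fixed $\varepsilon\in(0,1]$, apply the proposition to a continuous density within $L_1$ distance $\eta\varepsilon$ of $f_0$. The coupling then fails with probability at most $\eta+o(1)$, so $\liminf R_n(f_0,\varepsilon)\geqslant2-4\eta$.

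(b) Truncate $\log f_0$ above and below, subtract $\mu$, and approximate boundedly almost everywhere by smooth functions. This gives $w\in C_c^\infty$ with $K(f_0,f_{\mu+w})$ arbitrarily small. Apply Lemma 5.3 with $p_n=q_n=f_0$ and $w_n=w$. □

**Proof of Theorem 5.2.** Let $p_n$ be given by Proposition 5.5 for a continuous density $f$, and put $A=\|f\|_\infty+2$. The set $\{p_n>A\}$ has $p_n$-mass $O(1/N)$. On this set $\Phi(p_n)/p_n=o(N)$ uniformly, because $p_n=O(2^N)$. Using bounded convergence on its complement, we get $\limsup\int\Phi(p_n)\leqslant\int\Phi(f)$.

Start with any continuous density $f_1$ and any integer $n_0\geqslant1$. We can thus choose inductively $n_k>n_{k-1}$ and continuous densities $f_{k+1}$ such that

$$\|f_{k+1}-f_k\|_1\leqslant\frac{2^{-k}}{n_{k-1}},\qquad\int\Phi(f_{k+1})\leqslant\int\Phi(f_k)+2^{-k},\qquad E_{f_{k+1}}\|\bar f_{n_k}-f_k\|_1\geqslant2-2^{-k}.$$

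The $L_1$ limit $f_0$ is within $1/n_0$ of $f_1$. Fatou's lemma gives $\int\Phi(f_0)<\infty$. Since $n_k\|f_0-f_{k+1}\|_1\leqslant2^{-k}$ and $\|f_0-f_k\|_1\leqslant2^{1-k}$,

$$E_{f_0}\big(2-\|\bar f_{n_k}-f_0\|_1\big)\lesssim2^{-k}.$$

These variables are nonnegative and have summable means, so they tend to zero almost surely. □

**Remark.** Frequencies along a hyperbola, and their Riesz products, come from discrepancy and approximation theory (Halász, 1981; Temlyakov, 1995). The threshold $t\log t$ parallels the theorem of Saks (1935) on differentiation of integrals over rectangles. The inconsistency differs from that of Barron et al. (1999), where the true density is in the KL support of a specially constructed prior. Here the prior is standard and the density has infinite entropy.

**Remark.** A factor $\log\log n$ separates the contamination levels in the two parts of Theorem 5.1. The squared exponential kernel satisfies neither (M) nor (P), and we make no claim about it.

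## Appendix A

*Proof of Proposition 4.6.* The argument iterates a Caccioppoli inequality with tails, in the spirit of potential estimates for nonlocal equations of order below two (Kuusi et al., 2015). It uses (5) only in the interior of $\Omega$.

We need one standard fact. Away from the origin, the convolution kernel of a symbol of order $k>0$ is $O(|x|^{-d-k})$ (Stein, 1993, Chapter VI, Section 4). By scaling, the kernels of $\Lambda$ and $\Lambda^2$ are $O(|x|^{-d-s})$ and $O(|x|^{-d-2s})$, uniformly in $\kappa$.

Write $B_t=B_t(z)$ and $S=S(z)$. We shall choose a power of two $R$ and a constant $A\geqslant1$, and set $L_0=2R$. We may assume $AS\leqslant1$, since otherwise the conclusion holds with $C=A$.

For $t\leqslant L/2$, the cube $\Omega$ fills at least the proportion $2^{-d}$ of $B_t$. By hypothesis, bad cells fill at most the proportion $\lambda$. So Lemma 4.5 applies to all these cubes once $\lambda\leqslant2^{-d-1}$. We claim that

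$$\mathcal E(B_t)^{1/2}\leqslant ASt^p\qquad\text{for all dyadic }t\in[R,L/2].\tag{A.1}$$

The case $t=R$ and Lemma 4.5 give $\sup_{B_R}|u|\lesssim R^{\nu+p}AS$, which proves the proposition.

For $t>\rho/2$, (A.1) holds by the definition of $S$. We proceed by downward induction. Let $R\leqslant r\leqslant\rho/2$ be dyadic, and assume (A.1) for $t\geqslant2r$. Put $Y=ASr^p$. Implied constants below do not depend on $\lambda$, $R$ or $A$.

Since $AS\leqslant1$ and $p<d+\nu$, Lemma 4.5 gives

$$\sup_{B_t}|u|\lesssim t^\nu(t/r)^pY,\qquad2r\leqslant t\leqslant L/2.\tag{A.2}$$

The cube $B_{2r}$ lies in $\Omega$, so only its bad cells fail to be good. For $U(y)=r^{-\nu}u(z+ry)$ on $(-2,2)^d$, the same lemma gives

$$\|U\|_{H^s}\lesssim Y,\qquad\|U\|_1\lesssim\delta Y,\qquad\sup_{B_{2r}}u\lesssim1+\log r,\tag{A.3}$$

where $\delta=R^{-s}+R^{p-d-\nu}+\lambda$.

Take smooth cutoffs $\chi,\tilde\chi$ with values in $[0,1]$, each a fixed function of $(x-z)/r$. Let $\chi=1$ on $B_r$, with support in $B_{5r/4}$. Let $\tilde\chi=1$ on $B_{3r/2}$, with support in $B_{2r}$. Put $\varphi=\chi^2u$. Since $\kappa r\leqslant1$, (A.3) gives

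$$\|\Lambda\varphi\|_2\lesssim Y,\qquad\|\varphi\|_1\lesssim r^{d+\nu}\delta Y.$$

Test (5) with $\varphi$, and split $v=\tilde\chi u+\{(1-\tilde\chi)u+c\}$. With all pairings taken over $\mathbb R^d$,

$$\begin{aligned}\langle\Lambda^2(\tilde\chi u),\varphi\rangle+b\int\chi^2\Psi={}&-\big\langle\Lambda^2\{(1-\tilde\chi)u+c\},\varphi\big\rangle-\int\xi\,\Lambda\varphi\\&+\Big\{\int\varphi\,d(P-Ge^u)+b\int\chi^2\Psi\Big\}.\end{aligned}\tag{A.4}$$

*The main term.* We have

$$\langle\Lambda^2(\tilde\chi u),\varphi\rangle=\|\Lambda(\chi u)\|_2^2-\langle[\Lambda^2,\chi]\tilde\chi u,\chi u\rangle,$$

and $\|\Lambda(\chi u)\|_2^2\gtrsim[u]_{B_r}^2$. After rescaling by $r$, the symbol of $\Lambda^2$ is $a(\omega)=c_1^2((\kappa r)^2+|\omega/\beta|^2)^s$. Write $\langle\omega\rangle=1+|\omega|$. Since $s>1/2$, the mean value theorem gives

$$|a(\omega)-a(\omega')|\lesssim\langle\omega-\omega'\rangle^{s+1/2}\langle\omega\rangle^{s-1/2}\langle\omega'\rangle^{s-1/2}.$$

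Let $U_1$ be $U$ times the rescaled $\tilde\chi$. By Young's inequality on the Fourier side, the commutator term is $O(\|U_1\|_{H^{s-1/2}}^2)$. For any $\eta>0$, splitting into high and low frequencies gives

$$\|U_1\|_{H^{s-1/2}}^2\leqslant\eta\|U_1\|_{H^s}^2+C_\eta\|U_1\|_1^2\lesssim(\eta+C_\eta\delta^2)Y^2.$$

*The distant part of $v$.* Use the kernel bound, (A.2), and $|\Lambda^2c|\lesssim L^{-2s}\|v\|_\infty$. The first term on the right of (A.4) is at most a constant times

$$\|\varphi\|_1\Big\{\sum_{2r\leqslant t\leqslant L/2}t^{-2s}\sup_{B_t}|u|+L^{-2s}\|v\|_\infty\Big\}\lesssim\delta Y^2\Big\{\sum_{t\geqslant2r}(t/r)^{p-d-\nu}+(L/r)^{p-d-\nu}\Big\}\lesssim\delta Y^2.$$

Here we used $2s-\nu=d+\nu$ and $\|v\|_\infty\leqslant SL^{p+\nu}$.

*The reference function.* Both the $L_1$ and the $L_2$ norm of $\xi$ on $B_t$ are at most $m(B_t)\leqslant St^p$. Hence

$$\Big|\int\xi\,\Lambda\varphi\Big|\lesssim m(B_{2r})\|\Lambda\varphi\|_2+\|\varphi\|_1\sum_{t>2r}t^{-d-s}m(B_t)\lesssim Sr^pY=Y^2/A.$$

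*The data.* Apply Lemma 4.4 on $B_{2r}$ with $\zeta=\chi^2$. Over this cube,

$$\sum_{\rm good}M_Q^2\leqslant m(B_{2r})^2,\qquad\sum_{\rm bad}M_Q\leqslant m(B_{2r})^2/\lambda.$$

The logarithm in the definition of $S$ gives $(1+\log r)\,m(B_{2r})^2\lesssim Y^2/A^2$. By (A.3), the last bracket in (A.4) is therefore $\lesssim\{A^{-1}+\lambda+(\lambda A)^{-2}\}Y^2$.

Combining the four estimates,

$$\mathcal E(B_r)\leqslant C\big\{\eta+C_\eta\delta^2+\delta+A^{-1}+(\lambda A)^{-2}\big\}Y^2.$$

Choose $\eta$ small, then $\lambda$ small and $R$ large, and finally $A$ large. The right side is then at most $Y^2$, which completes the induction. □
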